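# A first passage problem for a degenerate diffusion process: a closed integral equation and the convergence rate of its Wiener–Rice series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, on a bounded time interval, the first passage time of one component of a $d$-dimensional diffusion through a moving $C^1$ boundary. Suppose that the noise does not act directly on this component and that the transition density is continuous. Then the joint density of the time and place of passage is the unique solution of a Volterra equation of the second kind, whose kernel is given by the transition density. The $L^1$ error of an approximate solution is at most twice its residual.

The main result concerns the successive approximations, which are the partial sums of the Wiener–Rice series. If the noise reaches the $m$-th derivative of the component with non-degenerate intensity, then, under growth and uniform continuity conditions, the $L^1$ error after $n$ steps is at most $3^{-n+o(n)}$. For $m=1$ it is exactly $3^{-n+o(n)}$, for all such coefficients and boundaries and in every dimension. For Gauss–Markov processes of this type with constant matrices and smooth input and boundary, the same rates hold in $L^\infty$. Integrated processes and compartment models of a neuron are discussed as examples.

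## 1. Introduction

The error of an atomic clock, the displacement of a randomly forced oscillator and the somatic potential of a neuron are all modelled as one component of a multivariate diffusion. In these models the noise enters through the other components, and the quantity of interest is the First Passage Time (FPT) $T$ of the observed component through a boundary. For one-dimensional diffusions, Volterra equations are a standard tool for FPT problems; see [7] for recent results and references. In higher dimension the place of passage is random too, which makes the problem harder.

Benedetto, Sacerdote and Zucca [2, Theorem 2] considered a bivariate diffusion and a constant boundary. Under a regularity hypothesis, they proved that the FPT density is the unique solution of a Volterra equation of the first kind. Its kernel, however, is an expectation with respect to the law of $X_2(T)$ given $T$, which is part of the unknown. Their uniqueness statement therefore takes this law as given, and in computations the law is simulated [2, 5].

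A closed equation is obtained by taking the joint density as the unknown and counting upcrossings. This idea is classical. Siegert [16] used an integral equation for two-dimensional Markov processes to derive the Wiener–Rice series [14], and McKean [13] solved such an equation for the Integrated Brownian Motion (IBM). Further exact results for the IBM are in [9, 12], and the statistics of its crossings are studied in [4, 6]. For nonlinear drifts, Sowers [17] constructed convergent boundary potentials when the velocity normal to the boundary stays away from zero, a condition that excludes the examples of [2].

The Wiener–Rice series is used for neuronal models as a formal expansion [15, 18]. The convergence theorems of Azaïs and Wschebor [1, Chapter 5] concern infinitely differentiable paths, whereas the paths in these models have only one derivative. The usual theory of Volterra equations does not apply either, because the kernel has a scale invariant singularity at zero velocity.

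We allow any dimension, nonlinear and time dependent coefficients, and a moving boundary. The results are the following.

* If the observed component has no noise term, the boundary is $C^1$ and the transition density is continuous (hypothesis (A)), the closed equation has a unique solution. It is stable in $L^1$ with constant $2$ (Theorem 3).
* If, in addition, the noise acts non-degenerately on the $m$-th derivative of the component, with the growth and continuity conditions of hypothesis (B), the series converges on every bounded time interval, with error at most $3^{-n+o(n)}$. For $m=1$ the rate is exactly $1/3$ (Theorem 4, the main result).
* Under (B), the probability of at least $n$ crossings is at most $2^{-n+o(n)}$, with equality for $m=1$ (Theorem 5).

For the IBM and a constant boundary, the last exponent can be derived from McKean's formula. To our knowledge, its validity for general coefficients and boundaries, and the resulting convergence theorem, are new.

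Section 2 fixes the notation and gives a closed equation of the first kind, which also covers a noisy observed component. Section 3 treats the equation of the second kind, and Section 4 its iterative solution. Section 5 proves the estimate on the number of crossings. Section 6 proves convergence in $L^\infty$ for Gauss–Markov processes, and Section 7 contains examples.

## 2. Notations and Mathematical Background

Fix $\tau\in(0,\infty)$ and $d\ge2$. Let $\mathbf X(t)=(X_1(t),Z(t))\in\mathbb R\times\mathbb R^{d-1}$ solve

$$d\mathbf X(t)=b(t,\mathbf X(t))\,dt+\sigma(t,\mathbf X(t))\,d\mathbf B(t),\qquad \mathbf X(0)=\mathbf x_0,\qquad 0\le t\le\tau,$$

where $\mathbf B$ is a standard Brownian motion of any dimension. The coefficients are continuous. They are locally Lipschitz and of at most linear growth in $\mathbf x=(x_1,z)$, uniformly in $t$. For a continuous boundary $S$ with $S(0)>X_1(0)$, put

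$$Y(t)=X_1(t)-S(t),\qquad T=\inf\{t:Y(t)\ge0\}.$$

We write $\xi_t=(t,\mathbf X(t))$. The law of the process started at $\xi=(s,\mathbf x)$ is $\mathbb P_\xi$, and $\mathbb P=\mathbb P_{\xi_0}$. The surface

$$\Gamma=\{(t,\mathbf x):0<t<\tau,\ x_1=S(t)\}$$

has coordinates $(t,z)$ and carries the measure $dt\,dz$. Let $\nu$ be the law of $\xi_T$ on $\{T<\tau\}$. The letters $c,C$ denote positive constants that may change from line to line.

Call $\xi=(s,\mathbf x)\in\Gamma$ *regular* if, $\mathbb P_\xi$-a.s., $Y$ takes positive values at times arbitrarily close to $s$. The Fortet identity [2, Theorem 1] already determines $\nu$. The proof is a standard resolvent argument of potential theory, cf. [3].

**Theorem 1.** *If $\nu$ is carried by the regular points, it is the only finite signed measure $\mu$ carried by them such that*

$$\mathbb P(\mathbf X(t)\in E)=\int_{\Gamma\cap\{s<t\}}\mathbb P_\xi(\mathbf X(t)\in E)\,\mu(d\xi)\tag{1}$$

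*for all $t<\tau$ and all Borel sets $E\subset\{x_1>S(t)\}$.*

*Proof.* The strong Markov property at $T$ shows that $\nu$ solves (1). Let $\mu$ be the difference of two solutions. For $\lambda\ge0$ and bounded Borel $\phi$, set

$$O_t=\int_s^t 1_{\{Y(u)>0\}}\,du,\qquad R_\lambda\phi(\xi)=\mathbb E_\xi\int_s^\tau e^{-\lambda O_t}\phi(\xi_t)\,dO_t.$$

Integration of (1) gives $\int R_0\phi\,d\mu=0$ for every such $\phi$. The Markov property gives $R_\lambda=R_0(I-\lambda R_\lambda)$, so $\int\lambda R_\lambda\phi\,d\mu=0$. From a regular point, $O_t>0$ for all $t>s$. Hence, for continuous $\phi$, $\lambda R_\lambda\phi\to\phi$ boundedly on the regular points as $\lambda\to\infty$. Thus $\mu=0$. ∎

**Remark 1.** If $S\in C^1$ and the first row of $\sigma$ does not vanish on $\Gamma$, every point of $\Gamma$ is regular, by the law of the iterated logarithm. By Lemma 2 below, Theorem 1 also applies under hypothesis (A).

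From now on the first component has no noise term. We use two hypotheses.

**(A)** The first row of $\sigma$ is zero, $S\in C^1[0,\tau]$, and the process has a transition density $f(\eta\,|\,\xi)$ from $\xi=(s,\mathbf x)$ to $\eta=(t,\mathbf y)$ which is jointly continuous for $s<t$. We put $f=0$ for $t\le s$.

Under (A), $\dot Y(t)=v(\xi_t)$, where $v(t,\mathbf x)=b_1(t,\mathbf x)-\dot S(t)$. For the second hypothesis, let

$$\mathcal L=\partial_t+b\cdot\nabla+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2),\qquad y_0=x_1-S(t),\qquad y_{j+1}=\mathcal Ly_j.$$

**(B)** The matrix $\sigma$ is bounded, and there is an integer $m\ge1$ such that:

* $y_0,\dots,y_m$ are of class $C^{1,2}$, and $\sigma^\top\nabla y_j\equiv0$ for $j<m$;
* $|y_{m-1}|+|y_m|\le C(1+|\mathbf x|)$;
* with $\gamma=|\sigma^\top\nabla y_m|$ and $\beta=\mathcal Ly_m$, the functions $\log\gamma$ and $\beta/(1+|\mathbf x|)$ are bounded and uniformly continuous on $[0,\tau]\times\mathbb R^d$.

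Under (B), $Y$ has derivatives $Y^{(j)}(t)=y_j(\xi_t)$ for $j\le m$. The last one is an Itô process with drift $\beta$ and diffusion coefficient $\gamma$.

## 3. A Closed Integral Equation for the FPT Distribution

Assume (A) and let $\Gamma_+=\{\xi\in\Gamma:v(\xi)>0\}$. For $\eta\in\Gamma_+$ define

$$r(\eta)=v(\eta)f(\eta\,|\,\xi_0),\qquad Ku(\eta)=v(\eta)\int_{\Gamma_+}f(\eta\,|\,\xi)\,u(\xi)\,d\xi .$$

We write $\|\cdot\|_1$ for the norm of $L^1(\Gamma_+)$. We first check that Bulinskaya's lemma and Rice's formula (see [1]) need no further assumption here.

**Lemma 2.** *Assume (A) and let $\xi=(s,\mathbf x)$. Then $\mathbb P_\xi$-a.s. all zeros of $Y$ in $(s,\tau)$ are simple, and for Borel $\phi\ge0$*

$$\mathbb E_\xi\sum_{t\in(s,\tau):\,Y(t)=0}\phi(\xi_t)=\int_\Gamma\phi(\eta)\,|v(\eta)|\,f(\eta\,|\,\xi)\,d\eta .\tag{2}$$

*Proof.* Fix $s'>s$ and $R>0$. By continuity of $f$, the variable

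$$\varepsilon^{-1}\operatorname{Leb}\{t\in(s',\tau):|Y(t)|\le\varepsilon,\ |\mathbf X(t)|\le R\}$$

has bounded mean as $\varepsilon\to0$. It tends to infinity if $Y(t)=\dot Y(t)=0$ at some $t\in(s',\tau)$ with $|\mathbf X(t)|<R$. Fatou's lemma gives the first claim.

It now suffices to prove (2) for $\phi$ continuous on space-time, with compact support in $\{s<t<\tau,\ v\neq0\}$. Put $\Phi(a)=\sum_{Y(t)=a}\phi(\xi_t)$. By a change of variables,

$$\frac1\varepsilon\int_0^\varepsilon\Phi(a)\,da=\frac1\varepsilon\int_s^\tau\phi(\xi_t)\,|v(\xi_t)|\,1_{\{0<Y(t)<\varepsilon\}}\,dt .$$

The mean of the right side tends to the right side of (2). The left side tends to $\Phi(0)$, by the inverse function theorem. It remains to dominate $\Phi$.

Choose $\ell>0$ smaller than the distance from $\operatorname{supp}\phi$ to $\{v=0\}$. By Rolle's theorem, $\xi_t$ visits $\{v=0\}$ between any two solutions of $Y(t)=a$. Hence $\sup_a\Phi(a)\le(1+J)\sup\phi$, where $J$ counts the successive trips from $\operatorname{supp}\phi$ to distance $\ell$ from it. The coefficients are bounded in this region. So there is $h>0$ such that each trip, given the past, is completed within time $h$ with probability at most $1/2$. Therefore $\mathbb E_\xi J<\infty$. ∎

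**Theorem 3.** *Assume (A). Then $\nu$ is carried by $\Gamma_+$ and has a density $g_c$, which satisfies*

$$g_c=r-Kg_c\quad\text{a.e. on }\Gamma_+ .\tag{3}$$

*Every real measurable $u$ with $K|u|<\infty$ a.e. satisfies*

$$\|u-g_c\|_1\le2\,\|u+Ku-r\|_1 .\tag{4}$$

*In particular, $g_c$ is the only solution of (3) for which the integral converges absolutely a.e. The FPT density on $(0,\tau)$ is $g(t)=\int g_c(t,z)\,dz$.*

*Proof.* Start the process at $\xi_0$ or at a point of $\Gamma_+$. By Lemma 2, its later visits to $\Gamma_+$ are its upcrossings, and they can be listed as $T_1<T_2<\cdots$. Let $U$ be their number. Under $\mathbb P$ we have $T=T_1$ on $\{T<\tau\}$.

For $\xi\in\Gamma_+$ let $\Pi(\xi,d\eta)=\mathbb P_\xi(U\ge1,\ \xi_{T_1}\in d\eta)$. By (2), $\nu$ and $\Pi(\xi,\cdot)$ are absolutely continuous. Thus $\Pi$ acts on densities as a positive integral operator, and $\|\Pi u\|_1\le\|u\|_1$. By the strong Markov property, $q_j=\Pi^{j-1}g_c$ is the density of $\xi_{T_j}$ under $\mathbb P$. Formula (2) becomes

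$$r=\sum_{j\ge1}q_j,\qquad K=\sum_{j\ge1}\Pi^j .\tag{5}$$

This proves (3).

Put $w=u-g_c$ and $e=u+Ku-r=w+Kw$. Since $Kg_c\le r<\infty$, we have $K|w|<\infty$ a.e. By (5), $\Pi(w^\pm+Kw^\pm)=Kw^\pm$, and these functions are finite a.e. Subtraction gives $\Pi e=Kw$. Hence $w=e-\Pi e$, and (4) follows. ∎

**Remark 2.** The conditional law that enters the kernel of [2] has density $g_c(t,\cdot)/g(t)$, so it is determined by (3). The bound (4) holds however $u$ is computed, and its constant does not depend on $\tau$.

## 4. An Iterative Algorithm and Its Rate of Convergence

Equation (3) suggests the following deterministic algorithm.

**Step 1.** Put $u_1=r$.

**Step $n$, $n>1$.** Put $u_n=r-Ku_{n-1}$.

The approximation of $g$ is $\hat g_n(t)=\int u_n(t,z)\,dz$, where functions on $\Gamma_+$ are extended by zero. Since $u_n=\sum_{i<n}(-K)^ir$, the function $\hat g_n$ is the $n$-th partial sum of the Wiener–Rice series.

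**Theorem 4.** *Assume (A) and (B). Then all $u_n$ belong to $L^1(\Gamma_+)$, and $u_{2n}\le g_c\le u_{2n-1}$ a.e. The errors*

$$\epsilon_n=\|u_n-g_c\|_1=\int_0^\tau|\hat g_n(t)-g(t)|\,dt$$

*satisfy $\limsup_{n}\epsilon_n^{1/n}\le1/3$. If $m=1$, then*

$$\lim_{n\to\infty}\epsilon_n^{1/n}=\frac13 .$$

The proof rests on the next theorem, which is proved in Section 5. For a process started at time $s$, let $N$ be the number of zeros of $Y$ in $(s,\tau)$. Put

$$\rho(y,v)=|y|^{1/3}+|v|,\qquad \varrho(\xi)=\rho\big(y_{m-1}(\xi),y_m(\xi)\big).$$

**Theorem 5.** *Assume (B).*

*(a) Given $\theta\in(0,1)$, $\varepsilon>0$ and $L>0$, there is $C$ such that*

$$\mathbb P_\xi(N\ge n)\le C\big(1+\varrho(\xi)^{-\theta}\big)\,e^{\varepsilon n}\,2^{-\theta n}$$

*for all $n\ge1$ and all $\xi=(s,\mathbf x)$ with $|\mathbf x|\le L\sqrt n$ and $\varrho(\xi)>0$.*

*(b) $\limsup_n\mathbb P(N\ge n)^{1/n}\le1/2$.*

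*(c) If $m=1$, then $\lim_n\mathbb P(N\ge n)^{1/n}=1/2$.*

*Proof of Theorem 4.* By (5),

$$K^ng_c=\sum_{j\ge n}\binom{j-1}{n-1}q_{j+1},\qquad\text{while}\qquad\sum_{j\ge n}\binom{j-1}{n-1}x^j=\Big(\frac x{1-x}\Big)^n\quad(0<x<1).\tag{6}$$

The zeros of $Y$ are simple and $Y(0)<0$, so

$$\|q_{j+1}\|_1=\mathbb P(U\ge j+1)=\mathbb P(N\ge2j+1).$$

By Theorem 5(b), this is at most $C_xx^j$ for every $x\in(1/4,1)$. Hence $\|K^ng_c\|_1\le C_x(x/(1-x))^n<\infty$.

By (3) and induction, $g_c-u_n=(-1)^nK^ng_c$. This gives integrability and the alternating bounds. The error has constant sign, so both expressions for $\epsilon_n$ equal $\|K^ng_c\|_1$. Letting $x\downarrow1/4$ gives the upper rate.

If $m=1$, Theorem 5(c) gives $\|q_{j+1}\|_1\ge c_xx^j$ for every $x\in(0,1/4)$. All terms in (6) are nonnegative, so $\epsilon_n\ge c_x(x/(1-x))^n$. Let $x\uparrow1/4$. ∎

**Remark 3.** Under the same hypotheses, relaxation improves the rate. Let $\tilde u_0=0$ and $\tilde u_{n+1}=\frac1{16}\tilde u_n+\frac{15}{16}(r-K\tilde u_n)$. By (5), $g_c-\tilde u_n=\sum_ja_{n,j}q_{j+1}$, where $a_{n,j}$ are the Taylor coefficients at $0$ of $\big(\frac{1-16x}{16(1-x)}\big)^n$. The fraction has modulus $1/4$ on the circle $|x|=1/4$. Cauchy's estimates on slightly larger circles give $\limsup_n\|\tilde u_n-g_c\|_1^{1/n}\le1/4$.

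## 5. The Number of Crossings

### 5.1. A Lyapunov function

In this subsection $y$ and $v$ are real variables, and $\mathcal L_0=v\partial_y+\frac12\partial_v^2$ is the generator of the IBM. We construct a strictly superharmonic function that is divided by $2^\theta$ at each crossing. Self-similar functions with such a boundary relation appear in the study of partial survival of the IBM [4]. Strictness is what allows us to perturb the coefficients.

**Lemma 6.** *Let $\theta\in(0,1)$. There is a continuous function $F$ on $\{y\ge0\}\setminus\{(0,0)\}$, smooth for $y>0$, such that*

$$c\rho^{-\theta}\le F\le C\rho^{-\theta},\qquad F(0,-v)=2^\theta F(0,v)\quad(v>0),\tag{7}$$

*and, for $y>0$,*

$$\rho|\partial_vF|+\rho^2|\partial_v^2F|+\rho^2|\mathcal L_0F|\le CF,\qquad\mathcal L_0F\le-c\rho^{-2}F .\tag{8}$$

*Proof.* Consider the positive real analytic function

$$h(w)=\sqrt{\frac3{2\pi}}\int_{\mathbb R}e^{-\frac32(x^3+wx)^2}\,dx .$$

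(The quantity $y^{-1/3}h(vy^{-1/3})$ is the mean local time at zero of the IBM started at $(y,v)$.) It satisfies

$$3h''-2w^2h'-2wh=0,\tag{9}$$

because this operator, applied to the integrand, gives the $x$-derivative of $-(3x^3+2wx)e^{-\frac32(x^3+wx)^2}$.

For $\lambda>0$ we have $h(\pm\lambda^{1/3})=\lambda^{1/6}I_\pm(\lambda)$, where

$$I_\pm(\lambda)=\sqrt{\frac3{2\pi}}\int_{\mathbb R}e^{-\frac32\lambda(x^3\pm x)^2}\,dx.$$

Apply Laplace's method to $I_\pm$ and to its first two derivatives. This gives $I_\pm^{(j)}(\lambda)\sim c_\pm\frac{d^j}{d\lambda^j}\lambda^{-1/2}$ as $\lambda\to\infty$, where $c_\pm$ is the sum of $1/|3x^2\pm1|$ over the real roots of $x^3\pm x$. Thus $c_+=1$, $c_-=2$, and

$$h^{(j)}(w)\sim c_\pm\frac{d^j}{dw^j}|w|^{-1}\qquad(w\to\pm\infty,\ j=0,1,2).\tag{10}$$

If $F=y^{-\theta/3}\varphi(w)$ with $w=vy^{-1/3}$, then

$$\mathcal L_0F=y^{-(\theta+2)/3}\mathcal D\varphi,\qquad\mathcal D\varphi=\tfrac12\varphi''-\tfrac13w^2\varphi'-\tfrac\theta3w\varphi .$$

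By (9),

$$\mathcal D(h^\theta)=-\tfrac12\theta(1-\theta)h^{\theta-2}(h')^2.$$

This is negative except at the zeros of $h'$, which are finitely many by (10) and analyticity. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi=\chi'=0$ and $\chi''=-1$ at these zeros, so that $\mathcal D\chi<0$ near them. For small $\varepsilon>0$, the function $\varphi=h^\theta+\varepsilon\chi$ then satisfies $\varphi>0$ and $\mathcal D\varphi<0$ everywhere.

By (10), $\varphi$ is comparable to $(1+|w|)^{-\theta}$, and $-\mathcal D\varphi$ is comparable to $(1+|w|)^{-\theta-2}$. Also $|\varphi^{(j)}|\le C(1+|w|)^{-\theta-j}$ for $j=1,2$. Since $\rho=y^{1/3}(1+|w|)$, all the inequalities follow. Finally, (10) shows that $F$ extends continuously to $y=0$, with $F(0,\pm v)=(c_\pm/v)^\theta$ for $v>0$. ∎

The drift $\beta$ may be unbounded. The next lemma absorbs any constant drift $\mu$ by a weight that grows only polynomially in $\mu v$. For $\Lambda\ge1$ and $y\ne0$ put

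$$\psi(x)=\Lambda\operatorname{arsinh}(x/\Lambda),\qquad H_\mu(y,v)=F(|y|,v\operatorname{sgn}y)\,e^{-\psi(\mu v)} .$$

Note that

$$e^{|\psi(x)|}\le(1+2|x|)^\Lambda .\tag{11}$$

**Lemma 7.** *There are $\Lambda$, $\delta_0>0$ and $C$, depending only on $\theta$, such that for all $\mu,\omega\in\mathbb R$, $|a-1|\le\delta_0$ and $y\ne0$,*

$$\Big(v\partial_y+(\mu+\omega)\partial_v+\frac a2\partial_v^2\Big)H_\mu\le C\omega^2H_\mu .\tag{12}$$

*Proof.* The operator $\mathcal L_0$ is invariant under $(y,v)\mapsto(-y,-v)$. So (8) holds on both half-planes for the first factor of $H_\mu$, which we still call $F$. Let $p=\psi'(\mu v)=(1+\mu^2v^2/\Lambda^2)^{-1/2}$. Then

$$0<p\le1,\qquad1-p\le p\,|\mu v|/\Lambda,\qquad|\psi''(\mu v)|\le p/\Lambda .$$

Direct differentiation gives

$$\frac{(\mathcal L_0+\mu\partial_v)H_\mu}{H_\mu}=\frac{\mathcal L_0F}F+\mu(1-p)\frac{\partial_vF}F-\mu^2\Big(p-\frac{p^2}2\Big)-\frac{\mu^2}2\psi''(\mu v).$$

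Since $|v|\le\rho$, the second and fourth terms are at most $C\mu^2p/\Lambda$. The third is at most $-\mu^2p/2$. For $\Lambda$ large, the sum is therefore at most $-c_1D$, where $D=\rho^{-2}+\mu^2p$ and $c_1>0$.

The same bounds give $|\partial_vH_\mu|\le\sqrt{C_1D}\,H_\mu$ and $|\partial_v^2H_\mu|\le C_1DH_\mu$. Take $\delta_0=c_1/C_1$. The left side of (12), divided by $H_\mu$, is then at most

$$-\frac{c_1}2D+|\omega|\sqrt{C_1D}\le\frac{C_1}{2c_1}\,\omega^2 .\qquad∎$$

### 5.2. The upper bound

*Proof of Theorem 5(a).* Let $N_t$ be the number of zeros of $Y^{(m-1)}$ in $(s,t]$. By Rolle's theorem, $N\le N_\tau+m-1$. After enlarging $L$, it suffices to prove the bound for $N_\tau$ and large $n$. No constant below depends on $n$ or $\xi$.

*Step 1: freezing the coefficients.* Gronwall's lemma gives

$$\sup_t|\mathbf X(t)|\le C\Big(1+|\mathbf x|+\sup_t\Big|\int_s^t\sigma\,d\mathbf B\Big|\Big).$$

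Since $\sigma$ is bounded, the exponential martingale inequality provides $L_1>L+1$ such that

$$\mathbb P_\xi\big(\sup_t|\mathbf X(t)|\ge R\big)\le C2^{-n},\qquad R=L_1\sqrt n .\tag{13}$$

Let $\zeta$ be the minimum of $\tau$ and the first time at which $|\mathbf X|=R$.

Fix $\delta>0$ with $e^{2\delta}-1\le\delta_0$. Choose $\ell\in(0,\delta]$ such that $\log\gamma$ and $\beta/(1+|\mathbf x|)$ vary by at most $\delta$ over space-time distances at most $\ell$. Define

$$s_0=s,\qquad s_{j+1}=\zeta\wedge\inf\{t>s_j:|\xi_t-\xi_{s_j}|=\ell\},\qquad J=\lceil n^{2/3}\rceil .$$

If $s_J<\zeta$, at least $J/2$ of the first $J$ intervals end before $\zeta$ and have length at most $2\tau/J$. On such an interval, time and drift move $\xi_t$ by $O(R/J)$, which is less than $\ell/2$ for large $n$. The martingale part must then move by $\ell/2$, and this has conditional probability at most $Ce^{-cJ}$. Hence $\mathbb P_\xi(s_J<\zeta)\le2^J(Ce^{-cJ})^{J/2}$. Since $J^2/n\to\infty$, this and (13) give

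$$\mathbb P_\xi(s_J<\tau)\le C2^{-n}.\tag{14}$$

*Step 2: a supermartingale.* On $[s_j,s_{j+1}]$ put

$$\gamma_j=\gamma(\xi_{s_j}),\qquad\mu=\beta(\xi_{s_j})/\gamma_j,\qquad(\tilde Y,\tilde V)=(Y^{(m-1)},Y^{(m)})/\gamma_j .$$

Then $d\tilde Y=\tilde V\,dt$, and $\tilde V$ has drift $\mu+\omega_t$ and quadratic variation $a_t\,dt$. By the choice of $\ell$, we have $|a_t-1|\le\delta_0$ and $|\omega_t|\le C\delta R$, with $C$ independent of $\delta$. The factor $C\omega_t^2$ in (12) is thus at most $\kappa=C_0\delta^2n$, with $C_0$ independent of $\delta$.

Let $\zeta_i=\inf\{t:\varrho(\xi_t)\le1/i\}$, where $1/i<\varrho(\xi)$. Up to $\zeta_i$, the zeros of $\tilde Y$ are simple and finitely many. At a zero, give $H_\mu(\tilde Y,\tilde V)$ its right limit in time. By (7), this is $2^{-\theta}$ times its left limit. So

$$e^{-\kappa(t-s)}\,2^{\theta N_t}\,H_\mu(\tilde Y(t),\tilde V(t))\tag{15}$$

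is continuous on $[s_j\wedge\zeta_i,s_{j+1}\wedge\zeta_i]$. Itô's formula applies between consecutive zeros. It extends to the endpoints, because its integrands are bounded there by (8). By Lemma 7, (15) is a nonnegative local supermartingale on this interval.

Before $\zeta$ we have $|\mu\tilde V|\le Cn$. By (7) and (11), the ratio of $H_\mu(\tilde Y,\tilde V)$ to $\varrho(\xi_t)^{-\theta}$ lies in $[\Theta^{-1},\Theta]$, where $\Theta=Cn^\Lambda\ge1$. Thus the process

$$W_t=e^{-\kappa(t-s)}\,2^{\theta N_t}\varrho(\xi_t)^{-\theta}$$

satisfies $\mathbb E_\xi W_{s_{j+1}\wedge\zeta_i}\le\Theta^2\,\mathbb E_\xi W_{s_j\wedge\zeta_i}$. Therefore

$$\mathbb E_\xi W_{s_J\wedge\zeta_i}\le\Theta^{2J}\varrho(\xi)^{-\theta}.\tag{16}$$

On $\{\zeta_i\le s_J\}$ we have $W_{\zeta_i}\ge e^{-\kappa\tau}i^\theta$, so the probability of this event tends to $0$ as $i\to\infty$. By Fatou's lemma, (16) holds for $W_{s_J}$. Letting $n\to\infty$ in (14), we also see that $\varrho(\xi_t)$ a.s. never vanishes.

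*Step 3: conclusion.* On $\{s_J=\tau,\ N_\tau\ge n\}$ we have $W_{s_J}\ge e^{-\kappa\tau}2^{\theta n}(CR)^{-\theta}$. Hence

$$\mathbb P_\xi(N_\tau\ge n)\le C2^{-n}+(CR)^\theta\,\Theta^{2J}e^{C_0\delta^2\tau n}\,2^{-\theta n}\varrho(\xi)^{-\theta}.$$

Choose $\delta$ with $C_0\delta^2\tau\le\varepsilon/2$. Since $R^\theta\Theta^{2J}=e^{o(n)}$, the claim follows. ∎

*Proof of Theorem 5(b).* For $m\ge2$ it may happen that $\varrho(\xi_0)=0$, so we first let the process leave that set. Take $R$ as in (13), with $L>|\mathbf x_0|$, and write $V=Y^{(m)}$. On $\{\sup|\mathbf X|<R\}$ we have $|\dot Y|\le CR$, so $T>t_n:=c/\sqrt n$.

While $|\mathbf X|\le R$ and $|V|\le1/n$, the drift of $\cos(nV)$ is

$$-n\beta\sin(nV)-\tfrac12n^2\gamma^2\cos(nV)\le-cn^2\cos(nV)$$

for large $n$. So the probability that both inequalities persist until $t_n$ is at most $e^{-cn^2t_n}/\cos1\le C2^{-n}$.

Outside an event of probability $C2^{-n}$, the first time at which $|V|\ge1/n$ therefore precedes $T$. At that time $|\mathbf X|\le L_1\sqrt n$ and $\varrho\ge1/n$. The strong Markov property and part (a) give

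$$\mathbb P(N\ge n)\le Cn^\theta e^{\varepsilon n}2^{-\theta n}.$$

Take $n$-th roots, then let $\theta\uparrow1$ and $\varepsilon\downarrow0$. ∎

### 5.3. The lower bound

We use the following result of McKean [13]. The standard IBM started at $(0,\pm1)$ a.s. returns to zero, and its speed at the first return has density

$$\frac3{2\pi}\,\frac{w^{3/2}}{1+w^3},\qquad w>0.\tag{17}$$

By scaling and the strong Markov property, the ratios of the speeds at consecutive zeros are independent with this density.

*Proof of Theorem 5(c).* Let $m=1$ and $V=\dot Y$. Put $\lambda(\xi)=\rho\big(y_0(\xi)/\gamma(\xi),\,y_1(\xi)/\gamma(\xi)\big)$. By Step 2 above, $\lambda(\xi_t)$ a.s. never vanishes if it is positive initially. Fix $p_0\in(0,1/2)$.

*Step 1: scaling.* Let $\xi^i=(s^i,\mathbf x^i)$ be a bounded sequence with $s^i\le3\tau/4$ and $0<\lambda_i=\lambda(\xi^i)\to0$. Under $\mathbb P_{\xi^i}$ consider

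$$Y_i(t)=\frac{Y(s^i+\lambda_i^2t)}{\gamma(\xi^i)\lambda_i^3},\qquad0\le t\le t^*,$$

with $t^*$ fixed. During this time the space-time process moves by $O(\lambda_i)$ in probability. So the drift of $\dot Y_i$ tends to $0$, and its quadratic variation tends to $t$, in probability. Also $\rho(Y_i(0),\dot Y_i(0))=1$. Along a subsequence, $Y_i$ therefore converges in law in $C^1[0,t^*]$ to a standard IBM started at a point with $\rho=1$.

*Step 2: a block of $k$ zeros.* Multiplying (17) by $2/w$ gives a probability density under which $\log w$ is symmetric with finite variance. Let $\mathbb Q$ be the corresponding product law. Let $\Sigma_k$ be the logarithm of the speed at the $k$-th zero of the IBM started at $(0,\pm1)$. The probability that $\Sigma_k<-\log2$ equals

$$2^{-k}\,\mathbb E_{\mathbb Q}\big[e^{\Sigma_k};\,\Sigma_k<-\log2\big]\ \ge\ 2^{-k}e^{-k^{2/3}}\,\mathbb Q\big(-k^{2/3}<\Sigma_k<-\log2\big).$$

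The last probability tends to $1/2$ by the central limit theorem. We can thus fix $k$ and $t^*$ such that the following event has probability greater than $p_0^k$: the first $k$ zeros are simple and lie in $(0,t^*)$, and the speed at the $k$-th is less than $1/2$. This event is open among the $C^1$ paths that start from zero with nonzero speed.

Step 1 and the portmanteau theorem now give the following statement, by contradiction. For each $R_0$ there is $\lambda_0>0$ such that, whenever $\xi=(s,\mathbf x)\in\Gamma$, $s\le3\tau/4$, $|\mathbf x|\le R_0+1$ and $0<\lambda(\xi)\le\lambda_0$, the point $\eta$ of the $k$-th next visit to $\Gamma$ satisfies

$$\mathbb P_\xi\Big(|\eta-\xi|\le\sqrt{\lambda(\xi)},\ \ 0<\lambda(\eta)\le\tfrac23\lambda(\xi)\Big)\ge p_0^k .\tag{18}$$

*Step 3: reaching small values of $\lambda$ in a fixed ball.* We claim that there is $R_0$ such that, for every $\varepsilon>0$, some $t'<\tau/2$ satisfies

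$$\mathbb P\big(|\mathbf X(t')|\le R_0,\ 0<\lambda(\xi_{t'})<\varepsilon\big)>0.\tag{19}$$

Put $\Delta=\tau/2-t$ and $\alpha_t=-\beta(\xi_t)-6Y/\Delta^2-4V/\Delta$. On $[0,t']$, add to $\mathbf B$ the drift $\alpha_t\gamma^{-2}\sigma^\top\nabla y_1$. Its size is at most $C_{t'}(1+|\mathbf X|)$, and $\sup|\mathbf X|$ has a Gaussian tail. Novikov's condition therefore holds on short intervals, and Girsanov's theorem gives an equivalent law $\tilde{\mathbb P}$ [11, Section 3.5].

Let $M$ be the martingale part of $V$ under $\tilde{\mathbb P}$, so that $d\langle M\rangle\le C\,dt$. Then

$$d\Big(\frac V{\Delta^2}+\frac{2Y}{\Delta^3}\Big)=\frac{dM}{\Delta^2},\qquad d\Big(\frac V\Delta+\frac{3Y}{\Delta^2}\Big)=\frac{dM}\Delta .$$

The Itô isometry gives $\tilde{\mathbb E}(|V|+|Y|/\Delta)\le C\Delta^{1/2}$, with $C$ independent of $t'$. Hence $\tilde{\mathbb E}|\alpha_t|\le C(\tilde{\mathbb E}|\mathbf X(t)|+\Delta^{-1/2})$. As $\Delta^{-1/2}$ is integrable, Gronwall's lemma bounds $\tilde{\mathbb E}|\mathbf X(t')|$ independently of $t'$. For $t'$ close to $\tau/2$, Markov's inequality gives (19) under $\tilde{\mathbb P}$, and so under $\mathbb P$.

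*Step 4: iteration.* From any starting point, the IBM has opposite signs at times $1$ and $2$ with positive probability. By Step 1, again by contradiction, the following holds for small $\varepsilon$. From every point allowed in (19), the process has positive probability of visiting $\Gamma$ within distance $\sqrt\varepsilon$, at a point where $0<\lambda\le\sqrt\varepsilon$.

Take $\varepsilon$ so small that, in addition,

$$\sqrt\varepsilon\le\lambda_0,\qquad\sqrt\varepsilon+\frac{\varepsilon^{1/4}}{1-\sqrt{2/3}}<\min(1,\tau/4).$$

After any number of successful blocks, the process is then still at a point where (18) applies. The strong Markov property gives $\mathbb P(N\ge kj)\ge c\,p_0^{kj}$ for all $j$. By monotonicity, $\liminf_n\mathbb P(N\ge n)^{1/n}\ge p_0$. Let $p_0\uparrow1/2$ and use part (b). ∎

## 6. Gauss–Markov Processes: Convergence in $L^\infty$

Consider the linear equation

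$$d\mathbf X(t)=[\mathbf A\mathbf X(t)+\mathbf M(t)]\,dt+\mathbf G\,d\mathbf B(t),\tag{20}$$

with constant matrices $\mathbf A$ and $\mathbf G$. Let $e_1$ be the first coordinate vector.

**Theorem 8.** *Suppose that $\mathbf M$ and $S$ are smooth, that $e_1^\top\mathbf G=0$, and that $(\mathbf G,\mathbf A\mathbf G,\dots,\mathbf A^{d-1}\mathbf G)$ has rank $d$. Then (A) and (B) hold with $m=\min\{j:e_1^\top\mathbf A^j\mathbf G\ne0\}$, and*

$$\limsup_{n\to\infty}\|\hat g_n-g\|_{L^\infty(0,\tau)}^{1/n}\le\frac13 .$$

*If $m=1$, the limit exists and equals $1/3$.*

*Proof.* By the rank condition, the covariance $\mathbf Q(t)=\int_0^te^{\mathbf Au}\mathbf G\mathbf G^\top e^{\mathbf A^\top u}du$ is invertible for $t>0$. This gives (A). Each $y_j$ is $e_1^\top\mathbf A^j\mathbf x$ plus a smooth function of $t$. This gives (B).

We have $\mathbf Q(t)\le Ct\,\mathbf I$. By analyticity, $\det\mathbf Q(t)$ is bounded below by a multiple of a power of $t$. For small $t$, the mean of $X_1(t)$ stays away from $S(t)$. The formula for the Gaussian density therefore gives

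$$f(\eta\,|\,\xi_0)\le Ce^{-c|z|^2},\qquad\eta=(t,S(t),z)\in\Gamma .\tag{21}$$

We now reverse time. Let $\hat{\mathbf X}$ solve (20) with $\mathbf A$ and $\mathbf M(\cdot)$ replaced by $-\mathbf A$ and $-\mathbf M(\tau-\cdot)$, and take the boundary $S(\tau-\cdot)$. This system also satisfies (A) and (B). Label its points by the original time, so that it runs from $\eta$ at time $t$ to $\xi$ at time $s<t$. Comparison of the two Gaussian densities gives

$$f(\eta\,|\,\xi)=e^{-(t-s)\operatorname{tr}\mathbf A}\,\hat f(\xi\,|\,\eta).\tag{22}$$

The visits of the reversed process to $\Gamma_+$ are its downcrossings. Put $\vartheta(\eta)=v(\eta)e^{-t\operatorname{tr}\mathbf A}$. For $u\ge0$ define

$$\hat\Pi u(\eta)=\vartheta(\eta)\,\hat{\mathbb E}_\eta\big[(u/\vartheta)(\text{next visit to }\Gamma_+)\big],$$

where the integrand is zero if there is no such visit. By (22) and Lemma 2 for the reversed process, $K=\sum_{j\ge1}\hat\Pi^j$. Together with (5), this gives

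$$\hat\Pi Ku=\hat\Pi(I+K)\Pi u=K\Pi u,\qquad Ku=\hat\Pi u+\hat\Pi Ku=\Pi u+K\Pi u .$$

So $\hat\Pi u=\Pi u$ a.e. whenever $Ku<\infty$ a.e. This applies to each $q_j$, since $Kq_j\le r$. Hence $q_{j+1}=\hat\Pi^jg_c\le\hat\Pi^jr$. By (21), $r/\vartheta$ is bounded, so

$$q_{j+1}(\eta)\le C\,v(\eta)\,\hat{\mathbb P}_\eta(\hat N\ge2j-1)\quad\text{a.e.},\tag{23}$$

where $\hat N$ counts the crossings of the reversed process.

We integrate $q_{j+1}$ in $z$. On $|z|>L\sqrt j$, use $q_{j+1}\le r$ and (21). For $L$ large, this region contributes at most $C4^{-j}$. On $|z|\le L\sqrt j$, (23) and Theorem 5(a) give

$$q_{j+1}\le C\sqrt j\,\big(1+|\hat y_m|^{-\theta}\big)\big(e^\varepsilon2^{-\theta}\big)^{2j},$$

where $\hat y_m$ is the function $y_m$ of the reversed system.

The row $e_1^\top\mathbf A^m$ is not a multiple of $e_1^\top$, because $e_1^\top\mathbf A^m\mathbf G\ne0=e_1^\top\mathbf G$. So $\hat y_m$ is affine in $z$, with a nonzero gradient that does not depend on $t$. As $\theta<1$, the integral of $1+|\hat y_m|^{-\theta}$ over $|z|\le L\sqrt j$ is at most $Cj^{(d-1)/2}$, uniformly in $t$.

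Since $\theta$ and $\varepsilon$ are arbitrary, for every $x>1/4$ we obtain $\int q_{j+1}(t,z)\,dz\le C_xx^j$ for a.e. $t$. Substitution in (6) gives the upper rate. For $m=1$ the lower rate follows from Theorem 4, because $\epsilon_n\le\tau\|\hat g_n-g\|_{L^\infty}$. ∎

## 7. Examples

In all the examples, $S$ is smooth and $S(0)>X_1(0)$.

### 7.1. Integrated Brownian Motion and Integrated Ornstein–Uhlenbeck Process

Let $dX_1=X_2\,dt$ and $dX_2=(-\alpha X_2+\mu)\,dt+\sigma\,dB$, with $\sigma>0$. Then $m=1$ and $\Gamma_+=\{z>\dot S(t)\}$. Theorems 4 and 8 give the exact rate $1/3$ in $L^1$ and in $L^\infty$.

For the standard IBM and a constant boundary, (3) has McKean's kernel:

$$g_c(t,z)=r(t,z)-\int_0^t\!\!\int_0^\infty\frac{\sqrt3\,z}{\pi(t-s)^2}\exp\Big(-\frac{2(z^2+zw+w^2)}{t-s}\Big)g_c(s,w)\,dw\,ds .$$

### 7.2. Compartment models

The two-compartment neuron considered in [2] is

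$$\begin{aligned}dX_1&=[-\alpha X_1+\alpha_r(X_2-X_1)]\,dt,\\ dX_2&=[-\alpha X_2+\alpha_r(X_1-X_2)+\mu(t)]\,dt+\sigma\,dB,\end{aligned}$$

with $\alpha_r,\sigma>0$. We allow a smooth time dependent input $\mu(t)$. Here $m=1$ and

$$\Gamma_+=\{\alpha_rz>(\alpha+\alpha_r)S(t)+\dot S(t)\}.$$

The series converges to the density of the spike time in $L^1$ and in $L^\infty$, at the exact rate $1/3$. The same holds for the linear oscillator driven by white noise in [18].

For a chain of $d$ compartments with nonzero nearest neighbour couplings and noise in the last compartment, $m=d-1$. The rate is then at most $1/3$.

### 7.3. A nonlinear oscillator with multiplicative noise

Let $dX_1=X_2\,dt$ and $dX_2=b_2(\mathbf X)\,dt+\sigma_2(\mathbf X)\,dB$. Suppose that $b_2$ and $\sigma_2$ are smooth, with bounded derivatives of every positive order, and that $\sigma_2$ lies between two positive constants.

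The noise field and its bracket with the drift span $\mathbb R^2$ at every point. Hörmander's theorem then gives a jointly smooth transition density [8, 10], so (A) holds. Hypothesis (B) holds with $m=1$, $\gamma=\sigma_2$ and $\beta=b_2-\ddot S$. Theorems 3 and 4 apply, and the $L^1$ rate is exactly $1/3$.

## 8. Conclusion

Under (A), the joint law of the time and place of first passage is characterized by a stable integral equation that involves no unknown conditional law. Under (A) and (B), its Wiener–Rice series converges on every bounded time interval and gives alternating bounds. When the noise acts on the first derivative of the observed component, the rate of convergence is $1/3$ for every model in this class.

The model and the time horizon affect the subexponential factor, which we have not made explicit. We have not analysed a particular quadrature of the iterates, although (4) controls the error of any such approximation through its residual. For $m\ge2$ we have proved only an upper bound on the rate.
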